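# Weight-Independent Locality of the Hodge Decomposition on Bounded-Degree Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks on simplicial complexes use local operations to process the gradient, curl and harmonic parts of a signal, which are defined globally. We study how many hops are needed to separate these parts on complexes of bounded degree, with mean square error $\varepsilon$ per simplex for white inputs. We prove that $\exp(O(1/\varepsilon))$ hops suffice, whatever the size, the spectral gap and the positive simplex weights of the complex. No polynomial filter with fixed coefficients has such a guarantee. It is attained by a convolution in which every simplex clips the weights around it relative to its own. We then prove that, for edge flows on complexes of order two, every local architecture needs $\exp(\varepsilon^{-1/2+o(1)})$ hops in the worst case for the curl and harmonic parts. This holds even for nonlinear architectures designed for the given complex. The gradient part needs only $O(\varepsilon^{-1}\log(1/\varepsilon))$ hops.

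## 1. Introduction

Data on the edges and higher-order simplices of a network split into three orthogonal parts. An edge flow is the sum of a gradient of node potentials, a curl flow that circulates around triangles, and a harmonic flow that circulates around holes (Lim, 2020). This Hodge decomposition is a main reason to learn on a simplicial complex (SC) instead of a graph.

The simplicial complex convolutional neural network (SCCNN) of Yang & Isufi (2023) is designed around it. Its lower and upper convolutions have separate coefficients and orders, so they regulate the gradient and curl parts independently. The same work shows that these operations are local and studies them on weighted SCs.

However, the three parts are defined by global least squares problems, and it is not clear that a local network can tell them apart. A polynomial filter has to distinguish the zero frequency from the small positive ones. On a weighted SC, a constant fraction of the frequencies can be positive and arbitrarily small. This raises two questions. Is there a receptive field that suffices for all weights? And how large must it be if nonlinearities, attention and inter-simplicial couplings are allowed?

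We study both questions for SCs of bounded degree, measuring the mean square error per simplex on white inputs.

1) *Clipped convolutions:* we define a local and equivariant filter in which each simplex caps the neighboring weights relative to its own.

2) *Locality analysis:* with $r$ hops, this filter computes each Hodge projection with error $O(1/\log r)$, for every simplex order and all positive weights (Theorem 4.1). Filters whose gradient and curl responses are continuous on $[0,\infty]$ are then also local, uniformly in the weights (Corollary 4.3).

3) *Receptive field analysis:* for the curl and harmonic parts of edge flows, every $r$-hop architecture has worst-case error at least $(\log r)^{-2-o(1)}$, and at least $(\log r)^{-4-o(1)}$ with unit weights (Theorem 5.2). For the gradient part, error $O(\log r/r)$ is attainable for all weights (Theorem 5.1).

The lower and upper convolutions on edges therefore face very different problems. One needs a nearly linear number of hops in $1/\varepsilon$, and the other needs the exponential of a power of $1/\varepsilon$. We place this power between $1/2$ and $1$, but do not determine it.

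## 2. Background

**Simplicial Complex.** Let $\mathcal S$ be a finite oriented SC with $N_k$ simplices of order $k$ and incidence matrices $\mathbf B_k$. It has *degree at most* $\Delta\ge2$ if each node lies in at most $\Delta$ edges. Row and column sums then give

$$\|\mathbf B_k\|^2,\ \|\mathbf B_{k+1}\|^2\le\Lambda:=(k+2)\Delta .$$

Two $k$-simplices are one *hop* apart if they share a face or a coface. We write $\operatorname{dist}$ for the resulting distance. Logarithms are natural.

**Weighted Hodge Decomposition.** Let $\mathbf M_k$ be positive diagonal weight matrices. The symmetric lower and upper Laplacians are

$$\mathbf L_{k,\rm d}=\mathbf M_k^{1/2}\mathbf B_k^\top\mathbf M_{k-1}^{-1}\mathbf B_k\mathbf M_k^{1/2},\qquad \mathbf L_{k,\rm u}=\mathbf M_k^{-1/2}\mathbf B_{k+1}\mathbf M_{k+1}\mathbf B_{k+1}^\top\mathbf M_k^{-1/2}.$$

The gradient space $\operatorname{im}(\mathbf M_k^{1/2}\mathbf B_k^\top)$ and the curl space $\operatorname{im}(\mathbf M_k^{-1/2}\mathbf B_{k+1})$ are orthogonal. Let $\mathbf P_{k,\rm G}$ and $\mathbf P_{k,\rm C}$ be the orthogonal projections onto them. The harmonic projection is $\mathbf P_{k,\rm H}=\mathbf I-\mathbf P_{k,\rm G}-\mathbf P_{k,\rm C}$, and its rank is the real Betti number $b_k$.

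**Local Maps.** A map $\Phi$ on $k$-simplicial signals is *$r$-local* if $[\Phi(\mathbf x)]_i$ depends on $\mathbf x$ only through the entries within $r$ hops of simplex $i$. It may be nonlinear, use independent randomness, and depend on the whole weighted SC.

The map is *strictly $r$-local* if, in addition, output $i$ uses only the $k$-simplices within $r$ hops, their faces and cofaces, and the weights of all these. Our upper bounds use strictly local maps. Our lower bounds hold for all local maps.

An SCCNN with $L$ layers and filter orders at most $T$ is $(L(T+1)+1)$-local on edge flows, provided its other inputs are independent of the flow.

**Error.** For a target matrix $\mathbf P$ and $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$, set

$$\operatorname{err}(\Phi,\mathbf P)=N_k^{-1}\,\mathbb E\|\Phi(\mathbf x)-\mathbf P\mathbf x\|^2 .$$

For a linear map $\mathbf H$ this is $\|\mathbf H-\mathbf P\|_F^2/N_k$. The far entries of $\mathbf x$ are centered and independent of everything that an $r$-local output sees. Hence every $r$-local map satisfies

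$$\operatorname{err}(\Phi,\mathbf P)\ge N_k^{-1}\sum_{\operatorname{dist}(i,j)>r}[\mathbf P]_{ij}^2. \tag{1}$$

## 3. Clipped Simplicial Convolutions

A simplicial convolutional filter (SCF) is a polynomial in $\mathbf L_{k,\rm d}$ plus a polynomial in $\mathbf L_{k,\rm u}$ (Yang et al., 2022). No fixed SCF separates the Hodge parts for all weights.

To see this, take a cycle with four edges of weights $1,\delta,1,\delta$ and unit node weights. Its edge frequencies are $0,2\delta,2,2+2\delta$. An SCF with response $h$ approximates $\mathbf P_{1,\rm G}$ with error at least $\frac14\big(h(0)^2+(1-h(2\delta))^2\big)$, whose limit as $\delta\to0$ is at least $1/8$. All nodes have the same weighted degree, so degree normalization does not help.

We instead let each simplex work at the scale of its own weight. The gradient and curl spaces both have the form $\operatorname{im}(\mathbf W^{1/2}\mathbf A)$, where $\mathbf A$ is an integer matrix with $\|\mathbf A\|^2\le\Lambda$ and $\mathbf W=\operatorname{diag}(w_1,\dots,w_N)$ is positive.

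**Definition 3.1 (Clipped Filter).** For an order $T\ge2$, let $\gamma=T^{1/4}$, $\mu=1+\gamma^2\Lambda$ and

$$h_T(\lambda)=\frac{\lambda}{\mu}\sum_{t=0}^{T-1}\Big(1-\frac{1+\lambda}{\mu}\Big)^t .$$

The clipped filter $\mathbf H(\mathbf A,\mathbf W)$ is the linear map

$$[\mathbf H(\mathbf A,\mathbf W)\mathbf x]_i=\big[h_T(\mathbf V_i^{1/2}\mathbf A\mathbf A^\top\mathbf V_i^{1/2})\,\mathbf x\big]_i,\qquad \mathbf V_i=\min\{\gamma\mathbf W/w_i,\ \gamma^2\}, \tag{2}$$

where the minimum is taken along the diagonal.

The filter acts in three stages.

1) Simplex $i$ rescales all weights so that its own equals $\gamma$.

2) It caps the larger weights at $\gamma^2$, which bounds the frequencies by $\gamma^2\Lambda$.

3) It applies a polynomial close to $\lambda/(1+\lambda)$ and reads its own entry.

The three Hodge filters are

$$\mathbf H_{k,\rm G}=\mathbf H(\mathbf B_k^\top,\mathbf M_k),\qquad \mathbf H_{k,\rm C}=\mathbf H(\mathbf B_{k+1},\mathbf M_k^{-1}),\qquad \mathbf H_{k,\rm H}=\mathbf I-\mathbf H_{k,\rm G}-\mathbf H_{k,\rm C}.$$

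**Localities and Symmetries.** Here $\mathbf A\mathbf A^\top$ is an unweighted lower or upper Laplacian, so the filters are strictly $T$-local. Relabeling or reorienting the simplices conjugates them by the corresponding signed permutation. They are thus permutation and orientation equivariant.

**Complexity.** Simplices of equal weight share one convolution. With unit weights, (2) is an ordinary SCF. With distinct weights, each simplex evaluates one convolution on its $T$-hop neighborhood.

### 3.1. Related Works

**Filters and NNs on SCs.** Polynomial approximations of Hodge projections are used by Yang et al. (2022) and Giusti et al. (2022). Their accuracy depends on the spectrum of the given SC. Eitan et al. (2025) use coverings to show that higher-order message passing cannot determine homology. Our lower bound also uses a covering. It is quantitative, and it applies when the network knows the entire SC.

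**Local Estimation of Betti Numbers.** Lück (1994) bounds the number of small eigenvalues by using that the nonzero eigenvalues of an integer Laplacian have product at least one. Elek (2010) deduces that normalized Betti numbers of bounded-degree SCs are locally estimable. Clair & Whyte (2003) obtain an inverse logarithmic rate for finite covers when the $L^2$-Betti number vanishes.

The unit-weight case of Theorem 4.1 follows from Lück's argument. That eigenvalue bound fails for general weights, as the four-cycle shows. Grabowski (2015) proves that Lück's bound on spectral density is nearly sharp. Small eigenvalues alone do not obstruct general local maps, since their eigenvectors may be localized.

**Weighted Least Squares.** Weight-independent norm bounds for weighted projections go back to Stewart (1989), and Vavasis & Ye (1996) separate least squares problems into layers by weight. Our proof uses ridge leverage scores (Alaoui & Mahoney, 2015) and the determinantal interpretation of a projection's diagonal (Lyons, 2003).

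**Network Coding.** Sparse linear systems can couple distant variables more efficiently than routing can. This was shown over finite fields by Zhang et al. (2026), and with the optimal order by Cao (2026). Braverman et al. (2017) showed how to amplify such an advantage. The optimal construction relies on characteristic two, while Hodge projections require real coefficients. Our construction is different. Its alternation of two complementary operations follows the pattern of Dinur (2007).

## 4. Locality Analysis

**Theorem 4.1 (Weight-Independent Locality).** *Let $\mathcal S$ have degree at most $\Delta$ and arbitrary positive weights. For every $k$, every $T\ge2$ and $\mathrm X\in\{\mathrm G,\mathrm C,\mathrm H\}$,*

$$\operatorname{err}(\mathbf H_{k,\rm X},\mathbf P_{k,\rm X})\le 320\,\frac{\log(1+(k+2)\Delta)}{\log T}.$$

Thus $(1+(k+2)\Delta)^{O(1/\varepsilon)}$ hops give error $\varepsilon$. The theorem follows from the next proposition, with the triangle inequality for the harmonic part.

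**Proposition 4.2.** *Let $\mathbf A$ be an integer matrix with $N$ rows and $\|\mathbf A\|^2\le\Lambda$, where $\Lambda\ge2$. Let $\mathbf W$ be positive diagonal, and let $\mathbf P$ be the orthogonal projection onto $\operatorname{im}(\mathbf W^{1/2}\mathbf A)$. For $T\ge2$,*

$$\|\mathbf H(\mathbf A,\mathbf W)-\mathbf P\|_F^2\le80\,N\,\frac{\log(1+\Lambda)}{\log T}.$$

The proof is in Appendix A.1. The difficulty is that the weights may occupy arbitrarily many scales, so a separate error bound for each scale cannot be summed.

We move a single scale parameter through all of them. Along this path, the derivative of a log-determinant is a sum of diagonal entries of the regularized projection. Integrality controls the endpoint. This gives one budget of order $N\log(1+\Lambda)$ that is shared by all scales.

The result extends from projections to frequency responses, without any normalization of the Laplacians.

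**Corollary 4.3 (General Frequency Responses).** *Fix $k$, $\Delta$, a number $h_{\rm H}$, and functions $h_{\rm G},h_{\rm C}$ that are continuous on $[0,\infty)$ and have finite limits at infinity. For every $\varepsilon>0$ there is an $r$ with the following property. On every SC of degree at most $\Delta$ with positive weights, the operator*

$$h_{\rm H}\mathbf P_{k,\rm H}+h_{\rm G}(\mathbf L_{k,\rm d})\mathbf P_{k,\rm G}+h_{\rm C}(\mathbf L_{k,\rm u})\mathbf P_{k,\rm C}$$

*is approximated with error at most $\varepsilon$ by a strictly $r$-local linear map.*

See Appendix A.2 for the proof. The three responses need not agree at zero. A diffusion time can be absorbed into $\mathbf M_{k\pm1}$, so one receptive field also serves the Hodge heat kernel at all times.

## 5. Receptive Field Analysis

We now ask whether another architecture could use far fewer hops. For the gradient part of an edge flow, it can.

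**Theorem 5.1 (Gradient Part).** *Let $r\ge2$. On every SC with positive weights, there is a strictly $r$-local linear map $\mathbf H$ with*

$$\operatorname{err}(\mathbf H,\mathbf P_{1,\rm G})\le\frac{2(1+\log r)}{r}.$$

*On the unweighted cycle with $4r+2$ edges, every $r$-local map has error at least $1/(8r+4)$.*

The proof, in Appendix B.1, uses random spanning forests. For the other two parts, no polynomial rate is possible.

**Theorem 5.2 (Curl and Harmonic Parts).** *There are absolute constants $c,\Delta_0>0$ such that the following holds. For $r\ge16$, put*

$$\eta(r)=\frac{c}{(\log r)^2(\log\log r)^3}.$$

*There is a connected SC $\mathcal S$ of order two and degree at most $\Delta_0$ with these properties.*

*i) For some positive edge weights, every $r$-local map $\Phi$ has $\operatorname{err}(\Phi,\mathbf P_{1,\rm X})\ge\eta(r)$ for $\mathrm X\in\{\mathrm C,\mathrm H\}$.*

*ii) For unit weights, the same holds with $\eta(r)^2$ in place of $\eta(r)$.*

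*iii) $\mathcal S$ is a double cover of an SC $\mathcal S'$ with the same distribution of radius-$r$ node neighborhoods, and*

$$\frac{b_1(\mathcal S')}{N_1(\mathcal S')}-\frac{b_1(\mathcal S)}{N_1(\mathcal S)}\ge\eta(r).$$

The proof is in Appendix B.2. We construct two subspaces whose intersection, after a pattern of sign flips, detects a hidden sign. This sign is invisible on every small set of coordinates.

One operation doubles the number of coordinates needed to see the sign, but halves the relative dimension of the intersection. A second operation restores that dimension almost without loss. After about $\log r$ rounds, we realize the resulting linear system as an SC. It has a symmetry that moves every edge more than $r$ hops and has a large trace on the harmonic space.

By i), an SCCNN with error $\varepsilon$ on all these SCs must satisfy

$$L(T+1)\ge\exp\big(\varepsilon^{-1/2+o(1)}\big).$$

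Width, nonlinearities, local attention and positional encodings do not change this bound. By iii), the local estimation of Betti numbers in Elek (2010) has no polynomial rate in the radius. Table 1 summarizes the results for edge flows.

*Table 1. Worst-case number of hops for error $\varepsilon\to0$ on edge flows, over all weighted SCs with a fixed degree bound $\Delta\ge\Delta_0$.*

| Part | Sufficient | Necessary |
|---|---|---|
| Gradient | $O(\varepsilon^{-1}\log(1/\varepsilon))$ | $\Omega(\varepsilon^{-1})$ |
| Curl | $\exp(O(\varepsilon^{-1}))$ | $\exp(\varepsilon^{-1/2+o(1)})$ |
| Harmonic | $\exp(O(\varepsilon^{-1}))$ | $\exp(\varepsilon^{-1/2+o(1)})$ |

## 6. Conclusion

On bounded-degree SCs, the Hodge decomposition is local in mean square, with a receptive field that does not depend on the weights. Clipping the weights before a polynomial convolution is enough to achieve this. For edge flows, the gradient part needs few hops, while the curl and harmonic parts need a stretched-exponential number in the worst case, for every local architecture.

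The optimal worst-case error for these two parts lies between $(\log r)^{-2-o(1)}$ and $O(1/\log r)$, and closing this gap remains open. The SCs in the lower bound are very large and specially constructed. They do not rule out better rates on geometric meshes.

---

# Supplementary Material

## A. Locality Analysis

### A.1. Proof of Proposition 4.2

Let $\mathbf a_i^\top$ be the rows of $\mathbf A$, let $q=\operatorname{rank}\mathbf A$, and let $p_i=[\mathbf P]_{ii}$, so that $\sum_ip_i=q$. Put $E=N\log(1+\Lambda)$. For a nonnegative diagonal matrix $\mathbf V=\operatorname{diag}(v_j)$, define

$$\mathbf F(\mathbf V)=\mathbf V^{1/2}\mathbf A(\mathbf I+\mathbf A^\top\mathbf V\mathbf A)^{-1}\mathbf A^\top\mathbf V^{1/2},\qquad \ell_i(\mathbf V)=[\mathbf F(\mathbf V)]_{ii}.$$

The matrix $\mathbf F(\mathbf V)$ is the function $\lambda/(1+\lambda)$ applied to $\mathbf V^{1/2}\mathbf A\mathbf A^\top\mathbf V^{1/2}$. The following properties are immediate.

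- (a) $\ell_i(\mathbf V)=v_i\,\partial_{v_i}\log\det(\mathbf I+\mathbf A^\top\mathbf V\mathbf A)$.
- (b) $\ell_i(\mathbf V)$ is nonincreasing in $v_j$ for $j\ne i$.
- (c) $\ell_i(x\mathbf V)$ is nondecreasing in $x>0$.
- (d) $\mathbf 0\preceq\mathbf F(x\mathbf W)\preceq\mathbf P$ for $x>0$.

We compare $p_i$ with the unclipped and clipped scores

$$u_i(x)=\ell_i(x\mathbf W/w_i),\qquad \hat u_i(x)=\ell_i\big(\min\{x\mathbf W/w_i,\gamma^2\}\big),$$

where the second is used only for $0<x\le\gamma^2$. By (b)–(d), $u_i$ is nondecreasing, $u_i\le p_i$, and $u_i\le\hat u_i$.

The function $\hat u_i$ is nondecreasing too. Passing from $x$ to $x'>x$ amounts to multiplying all clipped weights by $x'/x$ and then lowering some weights other than the $i$th. Neither step lowers $\ell_i$.

**Step I: Effect of the regularization.** We show that

$$\sum_i\int_1^\infty\big(p_i-u_i(x)\big)\frac{dx}{x}\le E. \tag{A.1}$$

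Let $\phi(\theta)=\log\det(\mathbf I+\theta\mathbf A^\top\mathbf W\mathbf A)$. By (a), $\theta\phi'(\theta)=\sum_iu_i(\theta w_i)$, so

$$\phi(\theta)=\sum_i\int_0^{\theta w_i}u_i(x)\frac{dx}x .$$

Setting the other weights to zero in (b), and using $\|\mathbf a_i\|^2\le\Lambda$, gives $u_i(x)\le x\Lambda/(1+x\Lambda)$. The integrals over $(0,1]$ therefore total at most $E$. For $\theta\ge1/\min_iw_i$ we obtain

$$\sum_i\int_1^{\theta w_i}\big(p_i-u_i(x)\big)\frac{dx}x\le q\log\theta+\sum_ip_i\log w_i-\phi(\theta)+E. \tag{A.2}$$

Let $Z$ be the product of the $q$ nonzero eigenvalues of $\mathbf W^{1/2}\mathbf A\mathbf A^\top\mathbf W^{1/2}$. Then $\phi(\theta)\ge q\log\theta+\log Z$. Expanding $Z$ in principal minors gives

$$Z=\sum_{|I|=q}g_I\prod_{i\in I}w_i,\qquad g_I=\det(\mathbf A_I\mathbf A_I^\top)\in\mathbb Z_{\ge0},$$

where $\mathbf A_I$ consists of the rows in $I$.

Choose $I$ at random with probability $g_I\prod_{i\in I}w_i/Z$. If the columns of $\mathbf O$ are an orthonormal basis of the row space of $\mathbf A$, then also $Z=\det(\mathbf O^\top\mathbf A^\top\mathbf W\mathbf A\mathbf O)$. Differentiating both expressions shows that

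$$\Pr(i\in I)=w_i\,\partial_{w_i}\log Z=p_i .$$

Every set of positive probability has $g_I\ge1$, and hence $\prod_{i\in I}w_i\le Z$. Taking logarithms and expectations gives $\sum_ip_i\log w_i\le\log Z$. The right side of (A.2) is thus at most $E$, and letting $\theta\to\infty$ proves (A.1).

Put $\delta=E/\log\gamma$. Since $p_i-u_i$ is nonnegative and nonincreasing, (A.1) implies

$$\sum_i\big(p_i-u_i(\gamma)\big)\le\delta. \tag{A.3}$$

**Step II: Effect of the clipping.** Apply (a) along the path $\min\{\theta\mathbf W,\gamma^2\}$, for $\theta$ from $0$ to $\infty$. The $i$th weight moves from $0$ to $\gamma^2$ and then stays fixed. Therefore

$$\sum_i\int_0^{\gamma^2}\hat u_i(x)\frac{dx}x=\log\det(\mathbf I+\gamma^2\mathbf A^\top\mathbf A)\le2q\log\gamma+E .$$

By $\hat u_i\ge u_i$ and (A.1), the interval $[1,\gamma]$ contributes at least $q\log\gamma-E$ to the left side. By monotonicity, the interval $[\gamma,\gamma^2]$ contributes at least $\log\gamma\sum_i\hat u_i(\gamma)$. It follows that $\sum_i\hat u_i(\gamma)\le q+2\delta$. Together with (A.3), this gives

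$$\sum_i\big(\hat u_i(\gamma)-u_i(\gamma)\big)\le3\delta. \tag{A.4}$$

**Step III: From diagonal entries to rows.** Fix $i$ and let $\mathbf V=\gamma\mathbf W/w_i$. By (d), $\mathbf 0\preceq\mathbf P-\mathbf F(\mathbf V)\preceq\mathbf I$, so

$$\|(\mathbf P-\mathbf F(\mathbf V))\mathbf e_i\|^2\le p_i-u_i(\gamma). \tag{A.5}$$

Consider the quadratic function

$$J_{\mathbf V}(\mathbf y)=\|\mathbf V^{1/2}\mathbf A\mathbf y-\mathbf e_i\|^2+\|\mathbf y\|^2 .$$

Its minimum is $1-\ell_i(\mathbf V)$, and its minimizer $\mathbf y$ satisfies $\mathbf V^{1/2}\mathbf A\mathbf y=\mathbf F(\mathbf V)\mathbf e_i$. Let $\hat{\mathbf y}$ be the minimizer for the clipped matrix $\mathbf V_i$ of (2). Since $\mathbf V$ and $\mathbf V_i$ have the same $i$th entry,

$$\begin{aligned}J_{\mathbf V}(\mathbf y)&=J_{\mathbf V_i}(\mathbf y)+\|(\mathbf V-\mathbf V_i)^{1/2}\mathbf A\mathbf y\|^2\\&\ge J_{\mathbf V_i}(\hat{\mathbf y})+\|\mathbf V_i^{1/2}\mathbf A(\mathbf y-\hat{\mathbf y})\|^2+\|(\mathbf V-\mathbf V_i)^{1/2}\mathbf A\mathbf y\|^2 .\end{aligned}$$

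The last two terms thus sum to at most $\hat u_i(\gamma)-u_i(\gamma)$. Moreover,

$$(\mathbf F(\mathbf V)-\mathbf F(\mathbf V_i))\mathbf e_i=(\mathbf V^{1/2}-\mathbf V_i^{1/2})\mathbf A\mathbf y+\mathbf V_i^{1/2}\mathbf A(\mathbf y-\hat{\mathbf y}).$$

Using $(\sqrt v-\sqrt{v'})^2\le v-v'$ for $v\ge v'\ge0$, we get

$$\|(\mathbf F(\mathbf V)-\mathbf F(\mathbf V_i))\mathbf e_i\|^2\le2\big(\hat u_i(\gamma)-u_i(\gamma)\big).$$

Now (A.3)–(A.5) and Minkowski's inequality give

$$\Big(\sum_i\|(\mathbf P-\mathbf F(\mathbf V_i))\mathbf e_i\|^2\Big)^{1/2}\le(1+\sqrt6)\sqrt\delta. \tag{A.6}$$

**Step IV: Polynomial approximation.** Put $\alpha=\log(1+\Lambda)/\log T$, so that $\delta=4N\alpha$. Summing the geometric series gives, for $0\le\lambda\le\gamma^2\Lambda$,

$$\Big|h_T(\lambda)-\frac\lambda{1+\lambda}\Big|\le e^{-T/\mu}\le e^{-\sqrt T/(1+\Lambda)}\le2\sqrt\alpha .$$

For the last inequality, if $T\le(1+\Lambda)^4$ then $\alpha\ge1/4$. Otherwise the exponential is at most $e^{-T^{1/4}}\le(\log T)^{-1/2}\le\sqrt\alpha$.

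The matrices $\mathbf P$ and $h_T(\mathbf V_i^{1/2}\mathbf A\mathbf A^\top\mathbf V_i^{1/2})$ are symmetric, so their $i$th rows and columns agree. With (A.6),

$$\|\mathbf H(\mathbf A,\mathbf W)-\mathbf P\|_F^2\le(4+2\sqrt6)^2N\alpha\le80N\alpha. \qquad\blacksquare$$

### A.2. Proof of Corollary 4.3

Let $f_\theta(\lambda)=\theta\lambda/(1+\theta\lambda)$ for $\theta>0$. For $\theta\ne\theta'$,

$$f_\theta f_{\theta'}=\frac{\theta f_{\theta'}-\theta'f_\theta}{\theta-\theta'},$$

and $f_\theta$ depends continuously on $\theta$ in the uniform norm. The closed span of these functions is therefore an algebra. By the Stone–Weierstrass theorem, it contains every continuous function on $[0,\infty]$ that vanishes at zero.

Write

$$h_{\rm C}(\mathbf L_{k,\rm u})\mathbf P_{k,\rm C}=h_{\rm C}(0)\mathbf P_{k,\rm C}+(h_{\rm C}-h_{\rm C}(0))(\mathbf L_{k,\rm u}),$$

and similarly for the gradient term. Up to an arbitrarily small error in operator norm, the target is then a fixed finite combination of Hodge projections and matrices $f_\theta(\mathbf L_{k,\rm u})$ and $f_\theta(\mathbf L_{k,\rm d})$. Theorem 4.1 handles the projections.

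Let $\mathbf G=\sqrt\theta\,\mathbf M_k^{-1/2}\mathbf B_{k+1}\mathbf M_{k+1}^{1/2}$. Then $f_\theta(\mathbf L_{k,\rm u})=\mathbf G(\mathbf I+\mathbf G^\top\mathbf G)^{-1}\mathbf G^\top$ is the upper left block of the projection onto

$$\operatorname{im}\begin{bmatrix}\mathbf G\\\mathbf I\end{bmatrix}=\operatorname{im}\left(\begin{bmatrix}\theta\mathbf M_k^{-1}&\\&\mathbf M_{k+1}^{-1}\end{bmatrix}^{1/2}\begin{bmatrix}\mathbf B_{k+1}\\\mathbf I\end{bmatrix}\right).$$

The integer matrix on the right has squared norm at most $1+\Lambda$ and at most $(1+\Delta)N_k$ rows. By Proposition 4.2, the corresponding block of its clipped filter has error $O_{k,\Delta}(1/\log T)$. This block is strictly $T$-local.

For $\mathbf L_{k,\rm d}$, use $\mathbf B_k^\top$ with weights $\theta\mathbf M_k$ and $\mathbf M_{k-1}$. After discarding the $(k-1)$-simplices without cofaces, there are at most $(k+2)N_k$ rows. Taking $T$ large completes the proof. $\blacksquare$

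## B. Receptive Field Analysis

### B.1. Proof of Theorem 5.1

Write $\mathbf P=\mathbf P_{1,\rm G}$. For a node set $U$, let $\mathbf P^U$ project onto the span of the columns of $\mathbf M_1^{1/2}\mathbf B_1^\top$ indexed by $U$. For an edge $e$, let $U_e$ contain the nodes at graph distance less than $r$ from an endpoint of $e$.

Let row $e$ of $\mathbf H$ be row $e$ of $\mathbf P^{U_e}$. This map is strictly $r$-local. Since the projections are nested, the squared error of row $e$ is $[\mathbf P-\mathbf P^{U_e}]_{ee}$.

Fix a connected component with node set $V$, where $|V|\ge2$. For a nonempty root set $Y$, let $\mathcal F_Y$ be a random spanning forest with exactly one root in each tree. Its probability is proportional to the product of its edge weights. We use two classical facts (Lyons & Peres, 2016, Ch. 4).

- *Kirchhoff's formula:* $\Pr(e\in\mathcal F_Y)=[\mathbf P^{V\setminus Y}]_{ee}$.
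- *Wilson's algorithm:* $\mathcal F_Y$ is generated by taking the nodes in any order and adding the loop erasure of a weighted random walk from each, stopped at $Y$ or at the part already built.

Let $Y$ contain one fixed node, and each other node independently with probability $p$. Comparing ranks gives

$$\mathbb E\operatorname{tr}(\mathbf P-\mathbf P^{V\setminus Y})\le p|V|. \tag{B.1}$$

Let $\mathcal K_e$ be the union of the forest paths from the nodes outside $U_e$ to their roots. Run Wilson's algorithm from these nodes first. Given $Y$ and $\mathcal K_e$, the remaining edges form a random forest whose root set contains $V\setminus U_e$. Hence, given $Y$,

$$[\mathbf P^{V\setminus Y}]_{ee}\le\Pr(e\in\mathcal K_e)+[\mathbf P^{U_e}]_{ee}. \tag{B.2}$$

If $e\in\mathcal K_e$, then $e$ is the $r$th edge on the forest path from some node $v$ to its root. Each $v$ accounts for at most one such edge. Its path has $r$ or more edges only if the first $r$ distinct nodes of the walk from $v$ avoid $Y$. This has probability at most $(1-p)^r$.

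Summing (B.2) over $e$ and using (B.1), we get

$$\sum_e[\mathbf P-\mathbf P^{U_e}]_{ee}\le|V|(p+e^{-pr}).$$

Take $p=(\log r)/r$. The components with at least one edge contain at most $2N_1$ nodes in total, which gives the upper bound.

On the cycle with $n=4r+2$ edges, all off-diagonal entries of $\mathbf P$ have magnitude $1/n$. Each edge has $n/2$ edges more than $r$ hops away. By (1), the error is at least $1/(2n)$. $\blacksquare$

### B.2. Proof of Theorem 5.2

Call a homogeneous linear equation *elementary* if it has at most three terms, in distinct variables and with coefficients $\pm1$. A *description* of a subspace $\mathcal U\subseteq\mathbb R^n$ is a system of elementary equations whose solution space projects onto $\mathcal U$ on $n$ designated variables.

**Definition B.1 (Hidden Test).** A hidden test of *length* $n$, *rate* $\rho$, *depth* $d$ and *cost* $s$ consists of:

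- two subspaces $\mathcal U,\mathcal U'\subseteq\mathbb R^n$ of dimension $n/2$, described by at most $sn$ equations in total;
- a finite group $\mathcal C$ in which every element is its own inverse;
- a homomorphism $\xi\mapsto\mathbf D_\xi$ from $\mathcal C$ to the diagonal sign matrices, and a character $\chi:\mathcal C\to\{\pm1\}$.

They must satisfy two conditions.

- (T1) $\dim(\mathbf D_\xi\mathcal U\cap\mathcal U')$ equals $\rho n/2$ if $\chi(\xi)=1$, and equals $0$ if $\chi(\xi)=-1$.
- (T2) For every set $I$ of fewer than $d$ coordinates, some $\xi$ has $\chi(\xi)=-1$ and $[\mathbf D_\xi]_{ii}=1$ for all $i\in I$.

#### Step I: Doubling the depth

**Lemma B.2.** *A hidden test of rate $\rho$, depth $d$ and cost $s$ yields one of rate $\rho/2$, depth $2d$ and cost $(s+1)/2$.*

*Proof.* In $\mathbb R^{2n}$ take the subspaces $\mathcal U\oplus\mathcal U'$ and $\{(\mathbf v,\mathbf v):\mathbf v\in\mathbb R^n\}$. They need $sn+n$ equations.

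The group consists of pairs $(\xi,\mathbf E)$, where $\mathbf E$ is any diagonal sign matrix. A pair acts by $\mathbf E\mathbf D_\xi\oplus\mathbf E$ and has character value $\chi(\xi)$. The intersection in (T1) is isomorphic to $\mathbf E(\mathbf D_\xi\mathcal U\cap\mathcal U')$, so the rate halves.

Let $I$ have fewer than $2d$ coordinates. Fewer than $d$ indices have both of their copies in $I$. Apply (T2) to these indices to obtain $\xi$. Set $[\mathbf E]_{ii}=[\mathbf D_\xi]_{ii}$ if the first copy of $i$ lies in $I$, and $[\mathbf E]_{ii}=1$ otherwise. Then $(\xi,\mathbf E)$ acts trivially on $I$. $\blacksquare$

#### Step II: Restoring the rate

**Lemma B.3.** *Let $t=4a$ for a positive integer $a$. A hidden test of rate $\rho$, depth $d$ and cost $s$ yields one of depth $d$, cost $2s+O(t^2)$ and rate $\hat\rho$, where*

$$2\rho\,\big(1-t\rho-2e^{-a/2}\big)\le\hat\rho\le2\rho .$$

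*Proof.* **1. Subspaces in general position.** A nonzero polynomial of degree $m$ is nonzero at some point with coordinates in $\{0,\dots,m\}$. Applying this to a product of minors, choose $\mathbf Q\in\mathbb Z^{a\times t}$ with entries in $[0,t2^t]$ and with every $a$ columns independent.

For $X\subseteq\{1,\dots,t\}$, let $\mathcal N_X$ be the space of vectors in $\ker\mathbf Q$ supported on $X$. It has dimension $(|X|-a)_+$.

Next choose $\mathbf R,\mathbf R'\in\mathbb Z^{2a\times t}$ such that, for all $X$ and $Y$,

$$\dim(\mathbf R\mathcal N_X+\mathbf R'\mathcal N_Y)=\min\{2a,\ \dim\mathcal N_X+\dim\mathcal N_Y\}.$$

Each of these $4^t$ conditions follows from the nonvanishing of a minor of degree at most $t$. That minor is a nonzero polynomial, because $\mathbf R$ and $\mathbf R'$ can send bases of the two spaces to arbitrary vectors. Entries in $[0,t4^t]$ therefore suffice.

With $\psi(m)=\min\{(m-a)_+,2a\}$, we have

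$$\dim\mathbf R\mathcal N_X=\dim\mathbf R'\mathcal N_X=\psi(|X|),\qquad \dim(\mathbf R\mathcal N_X\cap\mathbf R'\mathcal N_Y)=\big(\psi(|X|)+\psi(|Y|)-2a\big)_+ . \tag{B.3}$$

Note that $\psi(m)+\psi(t-m)=2a$.

**2. Construction.** Let $\mathcal V=(\mathbb R^n)^{\otimes t}$. Let $\mathcal U^{[j]}\subseteq\mathcal V$ be the tensor product with $\mathcal U$ in slot $j$ and $\mathbb R^n$ in the other slots. Define

$$\widehat{\mathcal U}=\big\{(\mathbf R\otimes\mathbf I)\mathbf u:\ \mathbf u=(\mathbf u_1,\dots,\mathbf u_t),\ \mathbf u_j\in\mathcal U^{[j]},\ (\mathbf Q\otimes\mathbf I)\mathbf u=\mathbf 0\big\}\subseteq\mathbb R^{2a}\otimes\mathcal V .$$

Define $\widehat{\mathcal U}'$ in the same way from $\mathcal U'$ and $\mathbf R'$. The new length is $2an^t$.

The new group consists of the tuples $(\xi_1,\dots,\xi_t)$ with $\chi(\xi_1)=\dots=\chi(\xi_t)$, and its character is this common value. A tuple acts by

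$$\widehat{\mathbf D}=\mathbf I_{2a}\otimes\mathbf D_{\xi_1}\otimes\dots\otimes\mathbf D_{\xi_t}.$$

**3. Cost and depth.** Each $\mathcal U^{[j]}$ is a direct sum of $n^{t-1}$ copies of $\mathcal U$, and likewise for $\mathcal U'$. Together these need at most $tsn^t$ equations.

The matrices $\mathbf Q,\mathbf R,\mathbf R'$ have $O(t^2)$ entries of $O(t)$ bits. By copying and adding, each can be applied with $O(t^3)$ elementary equations, once per coordinate of $\mathcal V$. Dividing by the length $tn^t/2$ gives cost $2s+O(t^2)$.

A set of fewer than $d$ new coordinates projects to fewer than $d$ coordinates in each slot. Applying (T2) in each slot proves (T2) for the new test.

**4. Rate.** Fix a tuple. The subspace $\widehat{\mathbf D}\widehat{\mathcal U}$ is given by the same construction with $\mathbf D_{\xi_j}\mathcal U$ in slot $j$.

For each $j$, choose a basis of $\mathbb R^n$ that contains bases of both $\mathbf D_{\xi_j}\mathcal U$ and $\mathcal U'$. For a product basis vector $\mathbf f=\mathbf f_1\otimes\dots\otimes\mathbf f_t$, set

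$$X(\mathbf f)=\{j:\mathbf f_j\in\mathbf D_{\xi_j}\mathcal U\},\qquad Y(\mathbf f)=\{j:\mathbf f_j\in\mathcal U'\}.$$

The construction acts separately on the coefficients of each $\mathbf f$, so

$$\widehat{\mathbf D}\widehat{\mathcal U}=\bigoplus_{\mathbf f}\mathbf R\mathcal N_{X(\mathbf f)}\otimes\mathbf f,\qquad \widehat{\mathcal U}'=\bigoplus_{\mathbf f}\mathbf R'\mathcal N_{Y(\mathbf f)}\otimes\mathbf f .$$

Choose $\mathbf f$ uniformly. Both $|X|$ and $|Y|$ are $\operatorname{Bin}(t,1/2)$, so both subspaces have dimension $an^t$, which is half the length. By (B.3), their intersection has dimension $n^t\kappa$, where

$$\kappa=\mathbb E\big(\psi(|X|)-\psi(t-|Y|)\big)_+ .$$

If the character is $-1$, then $Y$ is the complement of $X$, and $\kappa=0$.

If it is $1$, each slot independently lies in both sets with probability $\rho/2$, in neither with probability $\rho/2$, and in each one alone with probability $(1-\rho)/2$. So $\kappa$ is the same for all such tuples, and (T1) holds with $\hat\rho=\kappa/a$. Since $\psi$ is nondecreasing and $1$-Lipschitz,

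$$\kappa\le\mathbb E|X\cap Y|=t\rho/2=2a\rho .$$

For the lower bound, consider the event that one slot lies in both sets and every other slot lies in exactly one. Its probability is $2a\rho(1-\rho)^{t-1}$. On this event, $m=t-|Y|$ is $\operatorname{Bin}(t-1,1/2)$ and $|X|=m+1$.

We have $\psi(m+1)-\psi(m)=1$ for $a\le m\le3a-1$. By Hoeffding's inequality, $m$ lies outside this range with probability at most $2e^{-a/2}$. Hence $\kappa\ge2a\rho(1-t\rho-2e^{-a/2})$. $\blacksquare$

#### Step III: Iteration

**Lemma B.4.** *For every integer $J\ge2$, there is a hidden test of depth $2^J$, rate $\Omega(1/(J\log J))$ and cost $O(J\log^2J)$.*

*Proof.* Let $a=\lceil2\log(8J)\rceil$, $t=4a$ and $m=2tJ$. In $\mathbb R^{2m}$ take

$$\mathcal U=\operatorname{span}(\mathbf e_1+\mathbf e_2,\mathbf e_3,\dots,\mathbf e_{m+1}),\qquad \mathcal U'=\operatorname{span}(\mathbf e_1+\mathbf e_2,\mathbf e_{m+2},\dots,\mathbf e_{2m}).$$

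Let $\mathcal C=\{\pm1\}$, $\chi(\xi)=\xi$ and $\mathbf D_\xi=\operatorname{diag}(\xi,1,\dots,1)$. This test has rate $1/m$, depth $1$ and cost $1$.

Apply Lemma B.2 followed by Lemma B.3, and repeat this $J$ times. Each round doubles the depth and adds $O(t^2)$ to the cost. The rate entering Lemma B.3 is always at most $1/(2m)$. Each round therefore multiplies the rate by a factor between $1-1/(2J)$ and $1$. The final rate is at least $1/(2m)$. $\blacksquare$

#### Step IV: Realization as an SC

Encoding linear equations in complexes of order two is a known technique; see Ding et al. (2022). We give a version that keeps track of distances and of a symmetry.

**Lemma B.5.** *A hidden test of rate $\rho>0$, depth $d\ge4$ and cost $s$ yields a connected SC of order two, with degree bounded by an absolute constant, and a simplicial involution $\tau$ such that:*

- *$\tau$ moves every node by graph distance at least $d$;*
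- *the trace of $\tau$ on $\ker\mathbf B_2$ is at least $c_1N_1\rho/(s+1)$, for an absolute constant $c_1>0$.*

*Proof.* **1. The linear system.** Take the descriptions of $\mathcal U$ and $\mathcal U'$ on disjoint sets of variables, with designated variables $\mathbf z$ and $\mathbf z'$. Add the equations $[\mathbf D_\xi]_{ii}z_i-z_i'=0$, and discard variables that occur in no equation.

Replace a variable that occurs $f$ times by $f$ copies, linked in a chain by $f-1$ equalities. Call the result $\Sigma(\xi)$. It has $O((s+1)n)$ variables and equations, and each variable occurs at most three times. Its solution space has dimension

$$\nu+\dim(\mathbf D_\xi\mathcal U\cap\mathcal U').$$

Here $\nu$ is the dimension of the solutions with $\mathbf z=\mathbf z'=\mathbf 0$, which does not depend on $\xi$.

**2. The cover.** Let $\Gamma$ be the character group of $\mathcal C$. Each nonzero coefficient of $\Sigma(\xi)$ has the form $\pm\omega(\xi)$, where $\omega\in\Gamma$ is trivial or is a coordinate character $\xi\mapsto[\mathbf D_\xi]_{ii}$.

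Take a copy of every variable and every equation for each $g\in\Gamma$. In copy $g$ of an equation, replace the term $\pm\omega(\xi)z_v$ by $\pm z_{v,g\omega}$. This is a system of elementary equations. Let $\tau$ be its symmetry $g\mapsto g\chi$.

A vector $z_{v,g}=g(\xi)z_v$ solves this system exactly when $(z_v)$ solves $\Sigma(\xi)$. By Fourier expansion on $\Gamma$, the solution space is the direct sum of these spaces over $\xi\in\mathcal C$. On summand $\xi$, the map $\tau$ acts by $\chi(\xi)$.

By (T2), $\chi$ is nontrivial, so it takes each sign equally often. The terms $\nu$ cancel, and (T1) shows that $\tau$ has trace $|\Gamma|\rho n/4$.

Consider the bipartite incidence graph of variables and equations. A path of length less than $d$ from a vertex to its image under $\tau$ would express $\chi$ as a product of fewer than $d$ coordinate characters. This contradicts (T2).

**3. The complex.** Fix an oriented triangulated sphere with three marked triangles that are pairwise disjoint and joined by no edge. For each equation, take an oriented hollow triangle.

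For each variable, take a copy of the sphere and remove the interior of one marked triangle for each equation containing the variable. Glue each boundary to the hollow triangle of its equation. Choose the direction of the gluing so that the boundary of the oriented surface contains that hollow triangle with the sign of the coefficient. Make the same choices for all $g\in\Gamma$.

The separation of the marked triangles ensures that no two simplices acquire the same node set. So the result is an SC, and $\tau$ acts on it. At most three surfaces meet at a node, which bounds the degree. Also, $N_1=O(|\Gamma|(s+1)n)$.

An element of $\ker\mathbf B_2$ is constant on each oriented surface, since its interior edges lie in exactly two triangles. At the hollow triangles, these constants must satisfy precisely the given equations. Hence $\ker\mathbf B_2$ is isomorphic to the solution space, compatibly with $\tau$. This gives the trace bound.

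Send each node of a hollow triangle to its equation, and every other node to its variable. This map commutes with $\tau$ and sends adjacent nodes to equal or adjacent vertices of the incidence graph. Thus $\tau$ moves every node by at least $d$.

Finally, components exchanged by $\tau$ contribute nothing to the trace. Some invariant component therefore has at least the same ratio of trace to $N_1$, and we keep that component. $\blacksquare$

#### Step V: Proof of the three claims

Apply Lemmas B.4 and B.5 with $J=\lceil\log_2(2r+4)\rceil$. Let $\Theta$ be the trace of $\tau$ on $\ker\mathbf B_2$. Then $\Theta/N_1=\Omega(J^{-2}(\log J)^{-3})$, so $\Theta\ge3\eta(r)N_1$ for a suitable absolute constant $c$.

The map $\tau$ fixes no simplex, and $\operatorname{dist}(e,\tau e)>r$ for every edge $e$. Orient the simplices so that $\tau$ preserves their orientations. It then acts on signals of each order as a permutation with trace zero.

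The curl space is isomorphic to the space of triangle signals modulo $\ker\mathbf B_2$. The gradient space is isomorphic to the space of node signals modulo constants. The traces of $\tau$ on the curl, gradient and harmonic spaces are therefore $-\Theta$, $-1$ and $\Theta+1$. This holds for all $\tau$-invariant weights, since these commute with $\tau$. For $\mathbf P\in\{\mathbf P_{1,\rm C},\mathbf P_{1,\rm H}\}$ we conclude that

$$\sum_e\big|[\mathbf P]_{e,\tau e}\big|\ge\Theta. \tag{B.4}$$

**Claim i).** Number the orbits $\{e,\tau e\}$, and give both edges of orbit $i$ the weight $\zeta^i$. The signals that are even under $\tau$, and those that are odd, each have one coordinate per orbit. Every Hodge projection splits accordingly into two blocks $\mathbf P^+$ and $\mathbf P^-$.

For any fixed subspace $\mathcal Y$, the projections onto $\operatorname{diag}(\zeta^{i/2})\mathcal Y$ and $\operatorname{diag}(\zeta^{-i/2})\mathcal Y$ tend to coordinate projections as $\zeta\to0$. To see this, take a basis of $\mathcal Y$ in echelon form, ordering the coordinates by decreasing scale. After scaling and normalization, each basis vector tends to its pivot coordinate vector.

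The blocks of $\mathbf P_{1,\rm G}$ and $\mathbf P_{1,\rm C}$, and hence those of $\mathbf P_{1,\rm H}$, thus tend to diagonal matrices with entries $0$ and $1$. For $e$ in orbit $i$, the entry

$$[\mathbf P]_{e,\tau e}=\tfrac12\big([\mathbf P^+]_{ii}-[\mathbf P^-]_{ii}\big)$$

tends to $0$ or $\pm\frac12$. By (B.4), the limit of $\sum_e[\mathbf P]_{e,\tau e}^2$ is at least $\Theta/2$. For small $\zeta>0$ this sum is at least $\Theta/3$ for both projections, and (1) proves the claim.

**Claim ii).** With unit weights, (B.4) and the Cauchy–Schwarz inequality give $\sum_e[\mathbf P]_{e,\tau e}^2\ge\Theta^2/N_1$. Now apply (1).

**Claim iii).** Since $\tau$ moves every node by at least $2r+4$, the quotient $\mathcal S'=\mathcal S/\tau$ is an SC. The quotient map is two-to-one and is an isomorphism on every radius-$r$ node neighborhood.

Let $b^+$ and $b^-$ be the dimensions of the even and odd harmonic spaces of $\mathcal S$. Signals on $\mathcal S'$ correspond to even signals on $\mathcal S$, so $b_1(\mathcal S')=b^+$. Therefore

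$$\frac{b_1(\mathcal S')}{N_1/2}-\frac{b_1(\mathcal S)}{N_1}=\frac{b^+-b^-}{N_1}=\frac{\Theta+1}{N_1}\ge\eta(r). \qquad\blacksquare$$
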